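# Reading Zero Partial Correlations from Path Diagrams with Fixed Parameters

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A linear structural equation model (SEM) is usually specified by declaring each coefficient, error variance and error covariance to be either free or fixed at a stated value. The path diagram records which coefficients and covariances are fixed at zero. Spirtes, Richardson, Meek, Scheines and Glymour (1998) proved that d-separation in the diagram entails a zero partial correlation, even with feedback and correlated errors (their Theorem 1). They also proved that no other zero partial correlation is entailed when all the remaining parameters are free (their Theorem 2).

Models used in practice also fix parameters at non-zero values. Examples are unit loadings, the time scores of a growth curve, accounting identities, standardized factors, and error variances taken from a reliability study. For such models d-separation remains sufficient but is no longer necessary. This raises three questions:

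• Which zero partial correlations are entailed when an arbitrary set of parameters is fixed at arbitrary values?

• Do the additional zeros have a structural explanation, as those entailed by d-separation do?

• In such a model, when does a regression or an instrument recover a structural coefficient?

We answer all three, allowing feedback, correlated errors and equations without error. We define a relation, f-separation, that is necessary and sufficient for an entailed zero partial correlation. It can be decided in deterministic polynomial time, and it reduces to d-separation when only the missing edges are fixed. We also prove that every entailed zero is an ordinary d-separation after a linear change of variables and equations that does not depend on the free parameters.

Section 2 gives two examples and discusses earlier work. Section 3 defines f-separation and states the main theorems, and section 4 applies them. The proofs are in section 6.

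## 2. Problems Raised by Fixed Parameters

### 2.1. A Free Edge That Leaves No Trace

Consider the following equations, with uncorrelated errors:

$$X=\varepsilon_X,\qquad U=\varepsilon_U,\qquad Y=\beta X+2U+\varepsilon_Y,\qquad Z=Y-U+\varepsilon_Z .$$

The variances of $\varepsilon_U$ and $\varepsilon_Z$ are fixed at 1. The other two variances and $\beta$ are free. Since $X$ is a parent of $Y$, no set d-separates them. Nevertheless $\rho(X,Y.Z)=0$ for all values of the free parameters. The reason appears when the equations are recombined:

$$X=\varepsilon_X,\qquad Z=\beta X+(\varepsilon_Y+\varepsilon_U+\varepsilon_Z),\qquad Y=Z+(\varepsilon_U-\varepsilon_Z).$$

The three new errors are uncorrelated, so this is a SEM with path diagram $X\to Z\to Y$. Theorem 3 shows that an explanation of this kind always exists.

### 2.2. Standardized Factors

Let $F_1$ and $F_2$ have variances fixed at 1 and a free covariance. Let

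$$X=F_1+F_2+\varepsilon_X,\qquad Y=F_1-F_2+\varepsilon_Y,$$

with no other correlated errors. Then $\rho(X,Y)=0$. Two treks pass through the free edge $F_1\leftrightarrow F_2$, one in each direction, and they cancel whatever its value. A complete criterion must detect cancellations of this kind. It must also account for any that involve several free parameters together.

### 2.3. Earlier Work

Koster (1999) gave another proof of the d-separation theorem for path diagrams. Sullivant, Talaska and Draisma (2010) extended it to all rank constraints by means of trek separation, and Draisma, Sullivant and Talaska (2013) gave cancellation-free expansions of the minors, including for cyclic diagrams. Forré and Mooij (2017) treat non-linear feedback. None of these criteria takes account of non-zero fixed values.

Several special kinds of additional information have been studied. Geiger, Verma and Pearl (1990) allow deterministic variables. Chen, Pearl and Bareinboim (2016) use known coefficients to construct auxiliary variables. Boege et al. (2024) study equality constraints in acyclic models, and Drton et al. (2024) study the consequences of an extra independence. Leonelli (2026) determines how an independence responds to a change in one covariance, and iterates the rule under a no-cancellation hypothesis. We know of no earlier complete separation criterion for arbitrary fixed values. Substituting random values for the free parameters gives a probabilistic test, but no explanation of the zeros it finds.

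Our tools have precedents. Graphs whose links are non-zero transfers through the fixed part of a system appear in control theory (Corfmat and Morse 1976). The subspace closure in section 3 is the reachability construction for weighted automata (Schützenberger 1961). These methods are complete when each parameter enters through a matrix of rank one, or when the parameters do not commute. Neither condition holds for covariances: a coefficient enters twice, once on each side of a trek, and the two occurrences might cancel. The new step is to control this cancellation using the semidefiniteness of covariance matrices (Lemmas 3 and 4).

## 3. Linear Structural Equation Models and f-separation

Let $\mathbf V$ be a set of $n$ variables with mean zero, and let $v$ be their column vector. A SEM consists of equations $v=Bv+\varepsilon$ and an error covariance matrix $\Omega$. We write $\mathrm{Cov}(\mathbf X,\mathbf Y\mid\mathbf Z)$ for the covariance between the residuals of $\mathbf X$ and $\mathbf Y$ after linear regression on $\mathbf Z$. Normality is not assumed. When the errors are normal, the vanishing of this matrix is conditional independence.

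A **specification** is a family of SEMs indexed by $t\in\mathbb R^m$, of the form

$$B(t)=B^\circ+\sum_{e\ \text{directed}}t_e\,q_ep_e^{T},\qquad \Omega(t)=\Omega^\circ+\sum_{e\ \text{double-headed}}t_e\,(p_eq_e^{T}+q_ep_e^{T}).\tag{1}$$

The matrix $B^\circ$, the symmetric matrix $\Omega^\circ$ and the non-zero vectors $p_e,q_e\in\mathbb R^n$ are known. Each index $e$ is a **free edge**. A double-headed free edge with $p_e=q_e$ is a **loop**, and represents a free variance.

The specification is **elementary** if all the $p_e$ and $q_e$ are coordinate vectors. This is the case in which each parameter is simply free or fixed. The general form also allows arbitrary linear restrictions within disjoint groups of coefficients, provided each group lies in one row or one column of $B$. Coefficients in one equation that sum to one, and equal loadings on one factor, are examples.

Fix disjoint sets $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$. Put $A=(I-B)^{-1}$ and $\Sigma=A\Omega A^T$. A value $t$ is **regular** if $I-B(t)$ and $\Sigma(t)_{\mathbf{ZZ}}$ are invertible. Our only assumption is that $\Omega(t)$ is positive semidefinite on some non-empty open set $\Theta$ of regular values. This holds if, for a single $t$, $I-B(t)$ is invertible and $\Omega(t)$ is positive definite. It also permits error variances fixed at zero.

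The specification **entails** $\mathrm{Cov}(\mathbf X,\mathbf Y\mid\mathbf Z)=0$ if this equation holds throughout $\Theta$. Partial covariances are rational in $t$. Hence an entailed equation holds at every regular value, and an equation that is not entailed fails at almost every value. In particular, the choice of $\Theta$ is immaterial.

Let $A_{\mathbf Z}$ consist of the rows of $A$ indexed by $\mathbf Z$, and define

$$P=A_{\mathbf Z}^T\Sigma_{\mathbf{ZZ}}^{-1}A_{\mathbf Z},\qquad R=A-A\Omega P,\qquad C=R\Omega R^T,\qquad W=\begin{pmatrix}C&R\\R^T&-P\end{pmatrix}.$$

(If $\mathbf Z$ is empty, $P=0$.) The vector of residuals given $\mathbf Z$ is $R\varepsilon$, so $C$ is the matrix of partial covariances. The blocks $C$, $R$ and $P$ will take over the roles that forks, chains and colliders have in d-separation.

A vector $(p,0)\in\mathbb R^n\oplus\mathbb R^n$ is a **tail**, and a vector $(0,q)$ is a **head**. The **tail at** $U$ and the **head at** $U$ are obtained from the coordinate vector of the variable $U$. Each free edge has two **ends**:

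• a directed edge has ends $a_e=(p_e,0)$ and $b_e=(0,q_e)$;

• a double-headed edge has ends $a_e=(0,p_e)$ and $b_e=(0,q_e)$.

Choose any regular value $t^0$, and write $W_0=W(t^0)$. It need not be generic, and it is often convenient to set the free coefficients to zero. Two vectors $u,u'$ are **joined** if $u^TW_0u'\ne0$. An **arc** is a free edge with one end chosen as its **entry** and the other as its **exit**.

A **connecting walk** is a sequence of arcs, with repetition allowed, such that:

• the first entry is joined to a tail at a member of $\mathbf X$;

• each exit but the last is joined to the next entry;

• the last exit is joined to a tail at a member of $\mathbf Y$.

The empty sequence counts as a connecting walk if a tail at $\mathbf X$ is joined to a tail at $\mathbf Y$.

Walks alone cannot detect the cancellation in section 2.2. For that, the two directions through a double-headed edge must be followed together. The **moves** of a directed free edge with ends $a,b$ are the two linear maps

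$$u\mapsto (a^TW_0u)\,b,\qquad u\mapsto (b^TW_0u)\,a .$$

A double-headed free edge has a single move, the sum of these two maps. The **reach** $\mathcal U$ of $\mathbf X$ is the smallest subspace that contains the tails at $\mathbf X$ and is closed under all moves. We say that $\mathbf X$ is **f-separated** from $\mathbf Y$ given $\mathbf Z$ if no vector in $\mathcal U$ is joined to a tail at $\mathbf Y$.

**Theorem 1:** A specification entails $\mathrm{Cov}(\mathbf X,\mathbf Y\mid\mathbf Z)=0$ if and only if $\mathbf X$ is f-separated from $\mathbf Y$ given $\mathbf Z$. In particular, f-separation does not depend on the regular value $t^0$.

The second theorem says when walks suffice. For an elementary specification, they suffice unless some free covariance has both of its variances fixed.

**Theorem 2:** If there is no connecting walk, then $\mathbf X$ is f-separated from $\mathbf Y$ given $\mathbf Z$. The converse holds if every double-headed free edge has a loop at one of its ends.

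In section 2.1, take $\beta=0$ and all error variances equal to 1. The ends of the free edges are the tail at $X$ and the heads at $X$ and $Y$. The residuals of $X$ and $Y$ given $Z$ are $\varepsilon_X$ and $\varepsilon_U-\varepsilon_Z$. So none of these ends is joined to the tail at $Y$, and there is no connecting walk. If the variance of $\varepsilon_Z$ is freed, then $X\to Y$ followed by the loop at $Z$ is a connecting walk, because $P_{YZ}=1/3$ and $R_{YZ}=-1$. The zero is then lost.

In section 2.2 there is a connecting walk. But the move of $F_1\leftrightarrow F_2$ produces only the sum of the heads at $F_1$ and $F_2$. This sum is not joined to the tail at $Y$, and $X$ is f-separated from $Y$.

To state the third theorem, let $K$ and $M$ be constant matrices of the same size, and suppose that

$$K(I-B(t))=D(t)M .$$

Here $D(t)$ is to be square, affine in $t$, and, for almost every $t$, invertible with no zero on its diagonal. We call this a **rewriting** of the specification. The new variables $v^*=Mv$ satisfy $D(t)v^*=K\varepsilon$, which becomes a SEM when each equation is divided by its diagonal coefficient. For $i\ne j$, the path diagram of the rewriting contains $j\to i$ unless $D(t)_{ij}$ is identically zero. It contains $i\leftrightarrow j$ unless $(K\Omega(t)K^T)_{ij}$ is identically zero.

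**Theorem 3:** A specification entails $\mathrm{Cov}(\mathbf X,\mathbf Y\mid\mathbf Z)=0$ if and only if it has a rewriting such that:

(i) the new variables include $\mathbf X$, $\mathbf Y$, and an invertible linear transform $\mathbf Z^*$ of $\mathbf Z$;

(ii) $\mathbf X$ is d-separated from $\mathbf Y$ given $\mathbf Z^*$ in the path diagram of the rewriting.

## 4. Applications

### 4.1. Ordinary d-separation, and Known Error Covariances

Let all error variances and all edges of a path diagram $G$ be free, and fix everything else at zero. Choose $t^0$ so that $B=0$ and $\Omega=I$. Then $C=R$ is the diagonal matrix indicating the variables outside $\mathbf Z$, and $P$ is the diagonal matrix indicating $\mathbf Z$. Only ends at the same variable can be joined. Two heads are joined when that variable is in $\mathbf Z$, and any other pair when it is not.

Loops can therefore be deleted from connecting walks. What remains are the walks in $G$ whose colliders are in $\mathbf Z$ and whose non-colliders are not. Such a walk exists exactly when a d-connecting path does. A path gives a walk by inserting, at each collider outside $\mathbf Z$, a shortest trip down to $\mathbf Z$ and back. A walk can be shortened to a d-connecting path by Lemma 8 of Spirtes et al. (1998). Thus Theorems 1 and 2 contain both of their theorems.

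Now fix $\Omega$ at any positive definite matrix, and leave the coefficients of $G$ free. Theorem 2 applies, and we can again take $B=0$. Then $C=\mathrm{Cov}(\varepsilon,\varepsilon\mid\varepsilon_{\mathbf Z})$, the vector $R\varepsilon$ is the residual of $\varepsilon$ on $\varepsilon_{\mathbf Z}$, and $P$ is $\Omega_{\mathbf{ZZ}}^{-1}$ padded with zeros. This gives an exact walk criterion for every $\Omega$, however many coincidences it contains.

### 4.2. An Efficient Test

**Algorithm: Test f-separation**

Inputs: a specification, a regular value $t^0$, and sets $\mathbf X,\mathbf Y,\mathbf Z$.

Output: whether $\mathbf X$ is f-separated from $\mathbf Y$ given $\mathbf Z$.

1. Compute $W_0$. Start a list with the tails at $\mathbf X$, and give each free edge an empty store.
2. Take an unprocessed vector from the list and apply every move to it. Whenever the result is outside the span of that edge's store, add it to the store and to the list. Repeat until every listed vector has been processed.
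3. Report f-separation if and only if no listed vector is joined to a tail at $\mathbf Y$.

The listed vectors lie in $\mathcal U$, and at termination their span is closed under the moves. So they span $\mathcal U$, and the algorithm is correct.

Each store holds at most two vectors, so the list has at most $n+2m$ members. In an elementary specification each member has at most two non-zero coordinates, and the algorithm uses $O(n^3+m^2)$ arithmetic operations. In any specification, each listed vector results from at most $2m$ moves. With rational input its entries therefore have polynomial length, and the test is exact and runs in polynomial time.

The algorithm also locates the source of an accidental zero. Given one SEM with $\rho(X,Y.\mathbf Z)=0$ and any set of its parameters, take that SEM as $t^0$ and free those parameters. The algorithm decides whether the zero survives every change in them.

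### 4.3. Regression Coefficients and Instruments

Let $\beta$ be the coefficient of $X$ in the equation for $Y$, and suppose it shares no parameter with another coefficient. Introduce a variable $Y^\circ$ whose equation is that of $Y$, including its error, with the term $\beta X$ removed. Replace the equation for $Y$ by $Y=\beta X+Y^\circ$, with error variance zero. This is again a specification, and the original variables are unchanged.

When $\mathrm{Var}(X\mid\mathbf Z)>0$, the coefficient of $X$ in the regression of $Y$ on $X$ and $\mathbf Z$ is

$$\beta+\frac{\mathrm{Cov}(X,Y^\circ\mid\mathbf Z)}{\mathrm{Var}(X\mid\mathbf Z)} .$$

By Theorem 1, it equals $\beta$ for all parameter values if and only if $X$ is f-separated from $Y^\circ$ given $\mathbf Z$.

Likewise, for a further variable $U$, the ratio $\mathrm{Cov}(U,Y\mid\mathbf Z)/\mathrm{Cov}(U,X\mid\mathbf Z)$ is defined and equal to $\beta$ almost everywhere if and only if, given $\mathbf Z$, $U$ is f-separated from $Y^\circ$ but not from $X$. Both statements allow feedback, and allow descendants of $Y$ in $\mathbf Z$.

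### 4.4. Tetrads and Other Rank Constraints

With one further hypothesis, $W_0$ also determines the rank constraints. This extends the trek separation theorem to fixed values. For a set $S$ of arcs, let $r(S)$ be the rank of the matrix $(u^TW_0u')$, where

• $u$ ranges over the tails at $\mathbf X$ and the exits of the arcs in $S$;

• $u'$ ranges over the tails at $\mathbf Y$ and the entries of the arcs not in $S$.

**Theorem 4:** If every free edge has a loop at one of its ends, then the largest rank of $\mathrm{Cov}(\mathbf X,\mathbf Y\mid\mathbf Z)$ on $\Theta$ is $\min_S r(S)$.

The form of this minimum is familiar from the theory of matrices with rank-one parameters (Lovász 1989, Murota 2000). The hypothesis, which Theorem 1 does not need, cannot be omitted here. Take uncorrelated errors with variances fixed at 1, and

$$F=\varepsilon_F,\qquad U=tF+\varepsilon_U,\qquad X_2=F+\varepsilon_{X_2},\qquad Y_2=F+\varepsilon_{Y_2},$$

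$$X_1=U+Y_2-2F+\varepsilon_{X_1},\qquad Y_1=U-X_2+2F+\varepsilon_{Y_1}.$$

Then $\mathrm{Cov}(\mathbf X,\mathbf Y)=\begin{pmatrix}t^2&t\\t&1\end{pmatrix}$ always has rank one, while the four values of $r(S)$ are 2, 2, 3 and 3. So the two occurrences of a free coefficient can cancel in a tetrad difference. Lemma 3 shows that they cannot do so in an entailed zero partial correlation.

## 5. Conclusion

The d-separation theorem extends, in both directions, to models in which any set of parameters is fixed at any values. The fixed part of the model determines which ends of the free edges are joined. Every zero partial correlation that is then entailed is a d-separation in a rewritten model.

Our results do not cover equality constraints outside the form (1), such as those between coefficients that share neither an equation nor a parent. With arbitrary equalities among coefficients, a total effect in an acyclic diagram can be the polynomial computed by any algebraic branching program. A deterministic polynomial-time criterion for that class would solve identity testing for such programs, a well-known open problem (see Kabanets and Impagliazzo 2004).

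## 6. Proofs of Main Results

We first find how $W$ varies with $t$, which gives the sufficiency of f-separation. We then determine which cancellations are possible, which gives its necessity. Theorems 3 and 4 come last.

Write $T_e=a_eb_e^T+b_ea_e^T$ and $\Delta=\sum_e(t_e-t_e^0)T_e$. Let $\mathcal Z\subseteq\mathbb R^n$ be spanned by the coordinate vectors of $\mathbf Z$. The definitions give

$$A_{\mathbf Z}\Omega P=A_{\mathbf Z},\qquad P\Omega P=P,\qquad R\Omega P=0,\qquad C=A\Omega R^T.\tag{2}$$

In particular, $C$ and $P$ are positive semidefinite on $\Theta$. The columns of $(I-B)^TA_{\mathbf Z}^T$ are the coordinate vectors of $\mathbf Z$, and $A_{\mathbf Z}$ has full row rank. Also $(I-B)^TR^T=I-(I-B)^TP\Omega A^T$. Hence

$$(I-B)^TP\ \text{ has image }\mathcal Z,\qquad (I-B)^TR^Tp\in p+\mathcal Z\ \text{ for every }p.\tag{3}$$

The matrix $N$ in the first lemma is the bordered matrix of generalized least squares (see Rao 1971).

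**Lemma 1:** Let $J$ be the $2n\times2n$ identity matrix with the columns for the tails at $\mathbf Z$ deleted, and put

$$Q=\begin{pmatrix}0&(I-B)^T\\ I-B&-\Omega\end{pmatrix},\qquad N=J^TQJ .$$

At every regular value, $N$ is invertible and $W=JN^{-1}J^T$. Moreover,

$$W=W_0+W_0\Delta W=W_0+W\Delta W_0,\qquad \partial W/\partial t_e=WT_eW.\tag{4}$$

**Proof.** By (2), the lower block row of $QW$ is $(0\ \ I)$. By (3), its upper block row agrees with $(I\ \ 0)$ outside the rows indexed by $\mathbf Z$. Thus $J^TQW=J^T$.

By (2), the rows of $R$ and $C$ indexed by $\mathbf Z$ vanish. Since $W$ is symmetric, $W=JJ^TW=WJJ^T$. Therefore $N(J^TWJ)=J^TQWJ=I$, and $W=JN^{-1}J^T$. Finally $Q(t)=Q(t^0)-\Delta$, so (4) follows from the usual formulas for the difference and the derivative of inverses. ∴

**Lemma 2:** If a subspace $\mathcal S$ is closed under the moves, then $W(t)\mathcal S=W_0\mathcal S$ for all $t$ near $t^0$.

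**Proof.** Each $T_eW_0$ is a move or a sum of two moves. So $I-\Delta W_0$ maps $\mathcal S$ into itself, and onto itself when $t$ is near $t^0$. By (4), $W(t)(I-\Delta W_0)=W_0$. ∴

For the next two lemmas, fix a tail $x$ and an arbitrary vector $y\in\mathbb R^{2n}$ such that $y^TW(t)x$ is identically zero. For any vectors $a,b$, write

$$\xi_a=a^TWx,\qquad \eta_a=a^TWy,\qquad W_{ab}=a^TWb .$$

These are rational functions of $t$, and equations between them are meant identically. In particular, a product is zero only if one of its factors is.

Let a free edge $e$ have ends $a,b$. By (4), the first and second derivatives of $y^TWx$ with respect to $t_e$ are $y^TWT_eWx$ and $2y^TWT_eWT_eWx$. Both vanish. Expanding them, and using the first to remove the terms in $W_{ab}$ from the second, gives

$$\xi_a\eta_b+\xi_b\eta_a=0,\tag{5}$$

$$\xi_a\eta_aW_{bb}+\xi_b\eta_bW_{aa}=0.\tag{6}$$

Say that $e$ **cancels** if the two terms of (5) are non-zero. In that case $\xi_a,\xi_b,\eta_a,\eta_b$ are all non-zero. By (5) and (6), the **ratio** $\lambda=\xi_a/\xi_b$ then satisfies

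$$\lambda=-\eta_a/\eta_b,\qquad W_{aa}=\lambda^2W_{bb}.\tag{7}$$

**Lemma 3:** A directed free edge does not cancel. Neither does a double-headed free edge with a loop at one of its ends.

**Proof.** Suppose a directed edge with ends $a=(p,0)$ and $b=(0,q)$ cancels. On $\Theta$ we have $W_{aa}=p^TCp\ge0$ and $W_{bb}=-q^TPq\le0$. So (7) forces $p^TCp=0$, and semidefiniteness gives $Cp=0$. Since $x$ is a tail, it follows that $\xi_a=0$, a contradiction.

If there is a loop at an end $a$, then (5) for that loop gives $\xi_a\eta_a=0$. So no edge with end $a$ cancels. ∴

The remaining edges can cancel, as in section 2.2, but only in a fixed proportion.

**Lemma 4:** If a double-headed free edge cancels, its ratio is constant.

**Proof.** Let the edge have ends $a=(0,p)$ and $b=(0,q)$, and ratio $\lambda$. Let $g$ be any free edge, possibly the same one, with ends $c,d$. We show that $\partial\lambda/\partial t_g=0$. By (4),

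$$\partial\xi_a/\partial t_g=W_{ac}\,\xi_d+W_{ad}\,\xi_c,\tag{8}$$

and similarly with $b$ in place of $a$, or $\eta$ in place of $\xi$.

*Case 1: $g$ is directed, with tail $c$ and head $d$.* If $\xi_c=\xi_d=0$, then (8) shows that $\lambda=\xi_a/\xi_b$ does not depend on $t_g$. If $\eta_c=\eta_d=0$, the same follows from $\lambda=-\eta_a/\eta_b$. By Lemma 3, $\xi_c\eta_d=\xi_d\eta_c=0$, so only two other possibilities remain.

(a) $\xi_d=\eta_d=0$ and $\xi_c\eta_c\ne0$. Then (6) for $g$ gives $W_{dd}=0$. The vectors $a,b,d$ are heads and $P$ is semidefinite on $\Theta$, so $W_{ad}=W_{bd}=0$. By (8), neither $\xi_a$ nor $\xi_b$ depends on $t_g$.

(b) $\xi_c=\eta_c=0$ and $\xi_d\eta_d\ne0$. Then (6) for $g$ gives $W_{cc}=0$. Fix $t\in\Theta$ and put $k=R^Tp_g$, so that $k^T\Omega k=W_{cc}=0$. Because $\Theta$ is open, $\Omega+\tau(pq^T+qp^T)$ is positive semidefinite for small $\tau$ of either sign. Evaluating its quadratic form at $k$ gives $(p^Tk)(q^Tk)=0$.

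Thus $k$ lies in the kernel of each of these semidefinite matrices, and so $p(q^Tk)+q(p^Tk)=0$. One of the two scalars is zero and $p,q$ are non-zero, so both scalars are zero. They are $W_{bc}$ and $W_{ac}$. This holds throughout $\Theta$, so by (8) neither $\xi_a$ nor $\xi_b$ depends on $t_g$.

*Case 2: $g$ is double-headed.* Now $a,b,c,d$ are all heads. If $W_{bb}=0$, then $W_{aa}=0$ by (7). Semidefiniteness gives $W_{ac}=W_{ad}=W_{bc}=W_{bd}=0$, and we conclude by (8).

Otherwise $W_{aa}$ and $W_{bb}$ are both non-zero. Fix $t\in\Theta$ at which they and $\xi_b$ take non-zero values. Add $\tau$ to $t_g$, and regard all quantities as functions of $\tau$. The bordered matrix

$$\begin{pmatrix}N(\tau)&J^Ta\\a^TJ&0\end{pmatrix}$$

has determinant $-W_{aa}(\tau)\det N(\tau)$, so it is invertible at $\tau=0$. Multiplying the upper left block of its inverse at $\tau=0$ by $J$ on the left and $J^T$ on the right gives

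$$w=W-\frac{Waa^TW}{W_{aa}} .$$

Since $N(\tau)=N(0)-\tau J^TT_gJ$, the matrix determinant lemma yields

$$\frac{W_{aa}(\tau)\det N(\tau)}{W_{aa}(0)\det N(0)}=\det(I-\tau T_gw)=1-2w_{cd}\,\tau+(w_{cd}^2-w_{cc}w_{dd})\,\tau^2 .$$

Call this polynomial $h_a(\tau)$. On heads, $-w$ is a Schur complement formed from the positive semidefinite matrix $P$, so it is positive semidefinite. Hence the coefficient of $\tau^2$ is at most zero. Since the constant term is 1, $h_a$ has no repeated complex root. The same is true of the corresponding polynomial $h_b$.

By (7),

$$\lambda(\tau)^2=\lambda(0)^2\,h_a(\tau)/h_b(\tau).$$

Every zero or pole in $\mathbb C$ of the left side has even order, while every zero or pole of the right side is simple. So there are none, and $\lambda(\tau)$ is constant. Thus $\partial\lambda/\partial t_g$ vanishes on a non-empty open set, and hence identically. ∴

From now on, let $\mathcal X$ be the span of all vectors $W(s)x$, where $s$ is regular and $x$ is a tail at $\mathbf X$. The specification entails $\mathrm{Cov}(\mathbf X,\mathbf Y\mid\mathbf Z)=0$ exactly when the tails at $\mathbf Y$ are orthogonal to $\mathcal X$.

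**Lemma 5:** We have $W_0T\mathcal X\subseteq\mathcal X$ in each of the following cases:

(i) $T$ is $a_eb_e^T$ or $b_ea_e^T$, and $e$ is directed or has a loop at one of its ends;

(ii) $T=T_e$, and $e$ is double-headed.

**Proof.** Let $y$ be orthogonal to $\mathcal X$, and let $x$ be a tail at $\mathbf X$. Then $y^TWx=0$, so Lemmas 3 and 4 apply. It suffices to show that $y^TW_0TW(s)x=0$ for every regular $s$. Write $a,b$ for the ends of $e$. The two summands of $T_e$ contribute

$$\eta_a(t^0)\,\xi_b(s)\qquad\text{and}\qquad\eta_b(t^0)\,\xi_a(s).$$

If $e$ does not cancel, each of these products has a factor that is identically zero. By Lemma 3 this proves (i). It also proves (ii) when $e$ does not cancel. If $e$ cancels, then by Lemma 4 we have $\xi_a=\lambda\xi_b$ and $\eta_a=-\lambda\eta_b$ for a constant $\lambda$. The two products then sum to zero. ∴

**Theorem 1:** A specification entails $\mathrm{Cov}(\mathbf X,\mathbf Y\mid\mathbf Z)=0$ if and only if $\mathbf X$ is f-separated from $\mathbf Y$ given $\mathbf Z$.

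**Proof.** It suffices to prove that

$$\mathcal X=W_0\,\mathcal U.\tag{9}$$

Let $x$ be a tail at $\mathbf X$. By Lemma 2, $W(t)x\in W_0\mathcal U$ for $t$ near $t^0$. Since $W$ is rational, this holds for every regular $t$. So $\mathcal X\subseteq W_0\mathcal U$.

Conversely, the subspace $\{u:W_0u\in\mathcal X\}$ contains the tails at $\mathbf X$. Every move has the form $u\mapsto TW_0u$ with $T$ as in Lemma 5, so this subspace is closed under the moves. It therefore contains $\mathcal U$. ∴

**Theorem 2:** If there is no connecting walk, then $\mathbf X$ is f-separated from $\mathbf Y$ given $\mathbf Z$. The converse holds if every double-headed free edge has a loop at one of its ends.

**Proof.** Consider the sequences of arcs that satisfy the first two conditions for a connecting walk. Let $\mathcal U'$ be spanned by their exits and the tails at $\mathbf X$. There is no connecting walk exactly when the tails at $\mathbf Y$ are orthogonal to $W_0\mathcal U'$.

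The space $\mathcal U'$ is the smallest one that contains the tails at $\mathbf X$ and is invariant under $a_eb_e^TW_0$ and $b_ea_e^TW_0$ for every free edge. Hence $\mathcal U\subseteq\mathcal U'$, which proves the first claim.

Under the hypothesis on loops, Lemma 5(i) applies to every free edge. The argument for Theorem 1 then gives $W_0\mathcal U'\subseteq\mathcal X=W_0\mathcal U$, which proves the converse. ∴

**Theorem 3:** A specification entails $\mathrm{Cov}(\mathbf X,\mathbf Y\mid\mathbf Z)=0$ if and only if it has a rewriting in which $\mathbf X$ is d-separated from $\mathbf Y$ given an invertible linear transform $\mathbf Z^*$ of $\mathbf Z$.

**Proof.** Suppose there is such a rewriting. For almost every $t\in\Theta$, the rewritten SEM is a regular member of the specification in which all edges of the new diagram and all error variances are free. By section 4.1, $\mathrm{Cov}(\mathbf X,\mathbf Y\mid\mathbf Z^*)=0$. Regression on $\mathbf Z^*$ leaves the same residuals as regression on $\mathbf Z$, so the zero is entailed.

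Conversely, suppose the zero is entailed, and take $t^0\in\Theta$. A subscript 0 denotes evaluation at $t^0$. We construct the rewriting in four steps.

*Step 1: two closed subspaces.* Every move produces either a tail or a head. So $\mathcal U=\mathcal U_1\oplus\mathcal U_2$, with one summand in each copy of $\mathbb R^n$. Define

$$\mathcal V_1=\{p:(p,0)\perp\mathcal X\},\qquad \mathcal V_2=\{q:(0,q)\perp\mathcal X\},\qquad\mathcal V=\mathcal V_1\oplus\mathcal V_2 .$$

The tails at $\mathbf Y$ lie in $\mathcal V$. If $TW_0$ is a move, so is $T^TW_0$. Thus for $y\in\mathcal V$ and $u\in\mathcal U$, equation (9) gives

$$(TW_0y)^TW_0u=y^TW_0(T^TW_0u)=0 .$$

So $TW_0y$ is a tail or a head orthogonal to $\mathcal X$, and it belongs to $\mathcal V$. Hence $\mathcal V$ is closed under the moves.

*Step 2: two groups of equations.* Let $\mathcal E$ and $\mathcal F$ be the projections of $W_0\mathcal U$ and $W_0\mathcal V$ on the second copy of $\mathbb R^n$. By Lemma 2, for $t$ near $t^0$,

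$$\mathcal E=R(t)^T\mathcal U_1+P(t)\,\mathcal U_2,\qquad \mathcal F=R(t)^T\mathcal V_1+P(t)\mathcal V_2 .$$

It follows from (3) that

$$(I-B(t))^T\mathcal E\subseteq\mathcal U_1+\mathcal Z,\qquad (I-B(t))^T\mathcal F\subseteq\mathcal V_1+\mathcal Z.\tag{10}$$

For $(p,q)\in\mathcal U$ and $(p',q')\in\mathcal V$, equations (2) give

$$(R^Tp+Pq)^T\,\Omega\,(R^Tp'+Pq')=p^TCp'+q^TPq' .$$

Both terms on the right vanish, because $W(t)\mathcal U=\mathcal X$ is orthogonal to $\mathcal V$, and both $\mathcal U$ and $\mathcal V$ split into tails and heads. Thus

$$k^T\Omega(t)k'=0\qquad\text{for all }k\in\mathcal E,\ k'\in\mathcal F.\tag{11}$$

Conditions (10) and (11) are affine in $t$, so they hold for all $t$.

*Step 3: dividing the conditioning variables.* Put $\mathcal Z_1=(I-B_0)^TP_0\,\mathcal U_2$ and $\mathcal Z_2=(I-B_0)^TP_0\mathcal V_2$. We claim that $\mathcal Z=\mathcal Z_1+\mathcal Z_2$.

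Since $P_0$ is semidefinite, any $q\in\mathbb R^n$ can be written as $q'+q''$, with $q'\in\mathcal U_2$ and $P_0q''\perp\mathcal U_2$. Let $\bar q=\Omega_0P_0q''$. By (2), $R_0\bar q=0$ and $P_0\bar q=P_0q''$. Hence $W_0(0,\bar q)=(0,-P_0q'')$ is orthogonal to $\mathcal U$, so $\bar q\in\mathcal V_2$. We have $P_0q=P_0q'+P_0\bar q$, and the claim follows from (3).

*Step 4: the rewriting.* Choose a basis of $\mathcal Z$ from $\mathcal Z_1\cup\mathcal Z_2$. Put its members that lie in $\mathcal Z_1$ in a first group, and the rest in a second group. This basis defines $\mathbf Z^*$.

Add to the first group vectors of $\mathcal U_1$ that form a basis of $\mathcal U_1+\mathcal Z$ modulo $\mathcal Z$, and include the coordinate vectors of $\mathbf X$ among them. Enlarge the second group in the same way, using $\mathcal V_1$ and $\mathbf Y$. The vectors in the two groups are the rows of $M$.

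To a basis vector $z$ of $\mathcal Z$ assign the row $A_0^Tz$ of $K$. To each added vector $p$ assign the row $R_0^Tp$. The rows of $K$ for the first group lie in $\mathcal E$, and those for the second lie in $\mathcal F$.

By (10), each row of $K(I-B(t))$ is a unique linear combination of the basis of $\mathcal Z$ and the added vectors of its own group. The coefficients are affine in $t$, and they define $D(t)$. At $t^0$, the row for $z$ is $z$ itself, and by (3) the row for $p$ lies in $p+\mathcal Z$. So $D(t^0)$ is triangular with unit diagonal when $\mathbf Z^*$ is listed first. Consequently $D(t)$ is invertible, with no zero on its diagonal, for almost every $t$.

By (11), no double-headed arrow connects the two groups. By the construction of $D$, every directed edge between them has its tail in $\mathbf Z^*$. A path from $\mathbf X$ to $\mathbf Y$ must use such an edge, and so has a non-collider in $\mathbf Z^*$. Hence $\mathbf X$ is d-separated from $\mathbf Y$ given $\mathbf Z^*$. ∴

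**Theorem 4:** If every free edge has a loop at one of its ends, then the largest rank of $\mathrm{Cov}(\mathbf X,\mathbf Y\mid\mathbf Z)$ on $\Theta$ is $\min_S r(S)$.

**Proof.** Call the largest rank $\ell$. It is the rank of $C_{\mathbf{XY}}$ over the field of rational functions.

Given $S$, let the columns of $\Phi$ and $\Psi$ be the vectors $u$ and $u'$ in the definition of $r(S)$. Each summand $ab^T$ of $T_e$ corresponds to the arc with entry $a$ and exit $b$. Collecting the arcs in $S$ and those outside it gives $\Delta=L_1\Phi^T+\Psi L_2$, where $L_1,L_2$ are linear in $t-t^0$. By (4),

$$(I-\Phi^TW_0L_1)\,\Phi^TW\Psi=\Phi^TW_0\Psi\,(I+L_2W\Psi).$$

Near $t^0$ both factors in parentheses are invertible. So $\Phi^TW\Psi$ has rank $r(S)$ over the field of rational functions. It contains $C_{\mathbf{XY}}$ as a submatrix, and therefore $\ell\le r(S)$.

For the reverse inequality, choose an invertible $\ell\times\ell$ submatrix $\Phi_*^TW\Psi_*$ of $C_{\mathbf{XY}}$, and put

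$$W'=W-W\Psi_*(\Phi_*^TW\Psi_*)^{-1}\Phi_*^TW .$$

(If $\ell=0$, put $W'=W$.) Up to multiplication by $J$ and $J^T$, this is the upper left block of the inverse of $N$ bordered by the constant matrices $J^T\Psi_*$ and $\Phi_*^TJ$. Hence $\partial W'/\partial t_e=W'T_eW'$. Since $C_{\mathbf{XY}}$ has rank $\ell$, we have $W'_{xy}=0$ for all tails $x$ at $\mathbf X$ and $y$ at $\mathbf Y$.

Suppose $W'_{xu'}=0$ for some vector $u'$. Differentiating with respect to a free edge with ends $a,b$ gives

$$W'_{xa}W'_{bu'}+W'_{xb}W'_{au'}=0 .$$

Differentiating with respect to the loop at one of those ends shows that one of these terms has a zero factor. So both terms vanish. Thus, for every arc with entry $a$ and exit $b$,

$$W'_{xu'}=0\ \text{ and }\ W'_{xa}\ne0\quad\text{imply}\quad W'_{bu'}=0.\tag{12}$$

Now let $S$ consist of the arcs whose entry $a$ satisfies $W'_{xa}\ne0$ for some tail $x$ at $\mathbf X$. Every column $u'$ of $\Psi$ then satisfies $W'_{xu'}=0$ for all tails $x$ at $\mathbf X$. By (12), $\Phi^TW'\Psi=0$. Since $W-W'$ has rank at most $\ell$, it follows that $r(S)\le\ell$. ∴

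## Bibliography

Boege, T., Kubjas, K., Misra, P., and Solus, L. (2024). Colored Gaussian DAG models. arXiv:2404.04024.

Chen, B., Pearl, J., and Bareinboim, E. (2016). Incorporating knowledge into structural equation models using auxiliary variables. *Proceedings of the 25th International Joint Conference on Artificial Intelligence*.

Corfmat, J. P., and Morse, A. S. (1976). Structurally controllable and structurally canonical systems. *IEEE Transactions on Automatic Control*, **21**, 129–131.

Draisma, J., Sullivant, S., and Talaska, K. (2013). Positivity for Gaussian graphical models. *Advances in Applied Mathematics*, **50**, 661–674.

Drton, M., Henckel, L., Hollering, B., and Misra, P. (2024). Faithlessness in Gaussian graphical models. arXiv:2404.05306.

Forré, P., and Mooij, J. M. (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

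Geiger, D., Verma, T., and Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks*, **20**, 507–534.

Kabanets, V., and Impagliazzo, R. (2004). Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity*, **13**, 1–46.

Koster, J. T. A. (1999). On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors. *Scandinavian Journal of Statistics*, **26**, 413–431.

Leonelli, M. (2026). Schur multipliers, vanishing minors and Gaussian conditional independence. arXiv:2611.20982.

Lovász, L. (1989). Singular spaces of matrices and their application in combinatorics. *Boletim da Sociedade Brasileira de Matemática*, **20**, 87–99.

Murota, K. (2000). *Matrices and Matroids for Systems Analysis*. Springer, Berlin.

Rao, C. R. (1971). Unified theory of linear estimation. *Sankhyā A*, **33**, 371–394.

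Schützenberger, M. P. (1961). On the definition of a family of automata. *Information and Control*, **4**, 245–270.

Spirtes, P., Richardson, T., Meek, C., Scheines, R., and Glymour, C. (1998). Using path diagrams as a structural equation modeling tool. *Sociological Methods and Research*, **27**, 182–225. Results are numbered here as in Technical Report CMU-PHIL-82, Carnegie Mellon University.

Sullivant, S., Talaska, K., and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics*, **38**, 1665–1685.
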